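# Federated Learning with Utility-Optimal Distortion: A Sharp Leading Constant and Universal Dynamics with Three Convex Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. protect federated updates with a distortion that each client chooses to minimize its own loss, subject to a norm constraint $l\le\|\alpha\|\le u$. Their convergence theorem treats this distortion as an arbitrary perturbation. We determine how much its optimality can add, for full-batch gradients and the Euclidean norm.

First, for $L$-smooth losses, learning rate $\eta\le 1/(4L)$, and at least two clients with smallest weight $p_{\min}$, the worst long-run average squared gradient norm is $\big((1-2p_{\min})^2+O(\eta L)\big)u^2/\eta^2$.

Second, the motion inside this neighborhood is essentially unrestricted. For every smooth flow without equilibria on a compact manifold and every sufficiently small $\eta L$, we construct three equally weighted, strongly convex clients whose training rounds reproduce the flow exactly on a locally attracting manifold. The global objective has condition number at most 5, yet its gradient norm stays at least $u/(8\eta)$. Two equally weighted clients cannot sustain such a gradient when $\eta L$ is small.

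## 1. Introduction

Clients in federated learning (FL) [2] often distort their updates to hinder data reconstruction. Random distortion harms the model, so Zhang et al. [1] propose to learn it. A privacy budget fixes a minimum norm $l$, the user fixes a maximum norm $u$, and each client searches this annulus for the distortion with the smallest loss.

Their Theorem 5.2 bounds the long-run average squared gradient norm. With exact gradients and aggregate distortion of norm at most $u$, the bound is
$$2(1+\eta L)\,u^2/\eta^2. \tag{1}$$
They note that this does not imply convergence of the iterates. However, the proof uses only the size of the distortion. Distortions that every client has optimized might be expected to give a much smaller neighborhood and, for strongly convex losses, convergence to a point. We show that both expectations fail once there are three clients.

**Our Contributions.** First, we find the size of the stationary neighborhood.

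- For optimal distortions, the leading coefficient 2 in (1) improves to $(1-2p_{\min})^2$, without convexity or bounded heterogeneity (Theorem 4.1).
- One-dimensional quadratics attain this coefficient for every choice of weights (Example 4.1). With at least two clients, the $\eta^{-2}$ term therefore disappears exactly when there are two clients of equal weight.

Second, we describe what can happen inside the neighborhood when $\eta L$ is small.

- Three strongly convex clients can reproduce any smooth flow without equilibria on a compact manifold (Theorem 4.2). The copy is exact and locally attracting, and its diameter is at least a flow-dependent constant times $u/(\eta L)$. Nonconvergence survives distortion errors of a small fixed fraction of $u$.
- To reproduce every $d$-dimensional vector field in its given coordinates, $3d$ clients suffice. At least $d$ are needed when the lower norm constraint is inactive (Theorem 4.3).

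## 2. Related Work

**Biased Updates in Federated Learning.** Error floors for biased gradient oracles are studied in [3], and those caused by clipping in [4]. Averages of clipped gradients need not form a gradient field [5]. Minimization over a ball is the ball-proximal step of Gruntkowska et al. [6], who analyze a single objective and a stochastic variant. Here heterogeneous clients take such steps simultaneously, each after a gradient step.

**Nonconvergence of Learning Dynamics.** Charles and Rush [7] exhibit circular behavior of federated averaging with nonconvex losses. With smooth strongly convex losses and small steps, ordinary federated averaging is a contraction [8]. Complicated behavior is also known for gradient descent with large steps [9], online gradient descent [10], and learning in games [11]. Our losses are strongly convex and fixed across rounds, and the learning rate can be arbitrarily small.

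**Positioning Our Work.** Debreu [12] showed that utility maximization under budget constraints places almost no restriction on aggregate demand. That theorem suggested our question. We take our notion of embedding a flow from Tao's work on potential wells [13].

The proof uses convex extension [14], the observability argument of Takens and Aeyels [15, 16], and the standard canonical form of a single-input linear control system. The new step makes three optimizing clients implement such a system, with arbitrary nonlinear feedback.

## 3. Preliminaries

There are $K$ clients with losses $f_k$ and positive weights $p_k$ summing to one. The global objective is $F=\sum_kp_kf_k$. Norms are Euclidean or operator norms. A function is $L$-smooth if its gradient is $L$-Lipschitz. Manifolds have no boundary, and smooth maps and vector fields are $C^\infty$.

**Training Framework.** Fix $0<l<u$. On receiving the model $W$, client $k$ computes
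$$\breve W_k=W-\eta\nabla f_k(W),\qquad 
\alpha_k\in\operatorname*{arg\,min}_{l\le\|\alpha\|\le u}f_k(\breve W_k+\alpha), \tag{2}$$
and releases $z_k=\breve W_k+\alpha_k$. We call $\alpha_k$ an *optimal distortion*. It solves the per-round problem that Algorithm 2 of [1] approximates. Its *utility loss* is $f_k(z_k)-f_k(\breve W_k)$.

The server's next model is
$$\Phi(W)=\sum_kp_kz_k=W-\eta\nabla F(W)+\Delta,\qquad \Delta=\sum_kp_k\alpha_k .$$
Ties in (2) are broken arbitrarily, and $W_t$ is the model after $t$ rounds.

| Notation | Meaning |
|---|---|
| $\tau=\eta L$ | normalized learning rate |
| $R=u/(\eta L)$ | length scale of the stationary neighborhood |
| $\beta=1-2p_{\min}$ | imbalance of the weights |

## 4. Main Results

### 4.1 The Stationary Neighborhood

**Theorem 4.1.** Let $K\ge2$, let every $f_k$ be $L$-smooth, and let $F\ge F_*$. If $\eta L\le1/4$, every trajectory with optimal distortions satisfies
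$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(W_t)\|^2\le\frac{2(F(W_0)-F_*)}{\eta T}+\big((1-2p_{\min})^2+25\eta L\big)\frac{u^2}{\eta^2}.$$

The following example attains the leading coefficient.

**Example 4.1.** Let client $j$ have weight $p_{\min}$. On $\mathbb R$, take $f_k(W)=\frac L2(W-c_k)^2$, where
$$c_k=C\quad(k\ne j),\qquad c_j=-(1-p_j)C/p_j,\qquad C>R+2u.$$
Then $\nabla F(W)=LW$. For $|W|\le R$ we have $|\breve W_k-c_k|=(1-\tau)|W-c_k|>u$, so $\alpha_k=u\operatorname{sign}(c_k)$. Hence $\Phi(W)=(1-\tau)W+\beta u$. From $W_0=0$, the iterates increase to $\beta R$, and
$$|\nabla F(W_t)|^2\longrightarrow(1-2p_{\min})^2u^2/\eta^2.$$

This lower bound also applies to the finite inner loop in the Euclidean branch of Algorithm 2 of [1]. Fix its step size and regularization coefficient. For large $C$, every inner step overshoots the annulus and is clipped to $u\operatorname{sign}(c_k)$.

### 4.2 Dynamics Inside the Neighborhood

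Example 4.1 converges to a biased point. The next theorem shows that even this much regularity cannot be expected.

**Theorem 4.2.** Let $X$ be a smooth vector field without zeros on a compact $d$-dimensional manifold $\mathcal M$, with flow $\varphi_t$. There is $c>0$, depending only on $(\mathcal M,X)$, with the following property.

Whenever $0<l<u$ and $\eta L\le c$, there are three equally weighted, strongly convex, $L$-smooth losses on $\mathbb R^{2d+3}$ whose average has condition number at most 5. There are also a smooth embedding $E:\mathcal M\to\mathbb R^{2d+3}$ and a neighborhood $\mathcal T$ of $E(\mathcal M)$ such that:

**(a) Exact simulation.** On $\mathcal T$, the optimal distortions are unique, have norm $u$, and have negative utility loss. Moreover,
$$\Phi\circ E=E\circ\varphi_{\eta L/3},\qquad \operatorname{diam}E(\mathcal M)\ge cR.$$

**(b) Attraction.** For $W_0\in\mathcal T$,
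$$\operatorname{dist}(W_t,E(\mathcal M))\le513\,(1-2\eta L/3)^t\operatorname{dist}(W_0,E(\mathcal M)).$$

**(c) Robust nonconvergence.** Suppose $W_0\in\mathcal T$ and every applied distortion is within $cu$ of the optimal one. Then, for all $t$,
$$W_t\in\mathcal T,\qquad \|W_{t+1}-W_t\|\ge cu,\qquad\|\nabla F(W_t)\|\ge\frac{u}{8\eta}.$$

Thus every client benefits from its optimal distortion in every round, while the model never settles. A vector field with zeros is covered after taking its product with a circle rotation.

Three is the smallest number of equally weighted clients for which the theorem holds. With two, Theorem 4.1 contradicts the gradient bound in (c) once $\eta L<1/1600$. One client is equivalent to two identical clients making the same choice.

**Corollary 4.1.** Let $\Psi$ be a diffeomorphism of a compact manifold. For every sufficiently large integer $N$ and $\eta L=3/N$, there are three such clients for which $\Phi^N$, restricted to a submanifold, is smoothly conjugate to $\Psi$.

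*Proof.* The suspension flow of $\Psi$ has no equilibria, and its time-one map acts as $\Psi$ on a fiber. Apply Theorem 4.2(a). ∎

A hyperbolic toral automorphism therefore gives training dynamics with positive topological entropy. The diffeomorphism in [13, Proposition 1.10] encodes the halting of a Turing machine as entry of an orbit into an open set, and $\Phi^N$ inherits this encoding.

Theorem 4.2 changes coordinates nonlinearly. Without that freedom, the required number of clients grows linearly with the dimension.

**Theorem 4.3.**

**(a)** Let $V:\mathbb R^d\to\mathbb R^d$ be smooth. There is $s_0>0$ such that, for all sufficiently small $\eta L$, some $3d$ equally weighted, strongly convex, $L$-smooth losses on $\mathbb R^{d+2}$ satisfy
$$\Phi(E(\xi))=E\big(\xi+\tfrac{\eta L}{3}V(\xi)\big)\qquad(\|\xi\|\le1).$$
Here $E(\xi)=R(s_0\xi,y_0)$ for some $y_0\in\mathbb R^2$, and all optimal distortions at these points have norm $u$.

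**(b)** Take $K<d$ strongly convex, $L$-smooth clients in any ambient dimension, with $\eta L\le1$. Suppose all optimal distortions have norm greater than $l$ on a flat $d$-dimensional disc. Then two distinct points of the disc satisfy $\|\Phi(W)-\Phi(W')\|\le\|W-W'\|$. In particular, these clients cannot realize $V(\xi)=\xi$ as in (a).

## Appendix A. Limitations

Theorem 4.1 assumes exact solutions of (2), and we do not claim that its lower-order term is sharp. Theorem 4.2(c) tolerates inexact solutions, but we do not show that the randomized inner loop of [1] reaches the required accuracy on these instances.

The losses in Theorem 4.2 depend on $\eta$ and $u$. Two of them have small curvature, and their individual condition numbers are not bounded uniformly. Attraction is local. None of our results concerns the privacy guarantees of [1].

## Appendix B. Analysis for Theorem 4.1

The coefficient $\beta$ comes from a geometric fact about normalized vectors.

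**Lemma B.1.** Let $K\ge2$ and $\bar r=\sum_kp_kr_k$. Suppose $\|n_k\|\le1$, with $n_k=r_k/\|r_k\|$ whenever $r_k\ne0$. Then
$$\Big\langle \bar r,\sum_kp_kn_k\Big\rangle\ge-\beta\|\bar r\|.$$

### B.1 Analysis for Lemma B.1

*Proof.* Assume $\bar r\ne0$ and put $c_k=\langle\bar r,n_k\rangle/\|\bar r\|\in[-1,1]$. Since $\|\bar r\|=\sum_kp_kc_k\|r_k\|$, some $i$ has $r_i\ne0$ and $c_i>0$.

We claim that some $j\ne i$ has $c_j\ge-c_i$. Otherwise $c_i<1$, so $a=\sqrt{1-c_i^2}>0$. The component of $r_i$ orthogonal to $\bar r$ has length $a\|r_i\|$. For $j\ne i$, that of $r_j$ has length at most $a\|r_j\|$. These components have weighted sum zero, so $p_i\|r_i\|\le\sum_{j\ne i}p_j\|r_j\|$. Therefore
$$\|\bar r\|\le c_i\Big(p_i\|r_i\|-\sum_{j\ne i}p_j\|r_j\|\Big)\le0,$$
a contradiction.

For this $j$, we get $\sum_kp_k(1+c_k)\ge p_{\min}(2+c_i+c_j)\ge2p_{\min}$. ∎

### B.2 Analysis for Theorem 4.1

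*Proof.* Fix a round and write
$$g=\nabla F(W),\quad g_k=\nabla f_k(W),\quad \breve g_k=\nabla f_k(\breve W_k),\quad G_k=\nabla f_k(z_k).$$
Smoothness gives $\|g_k-\breve g_k\|\le\tau\|g_k\|$ and $\|G_k-\breve g_k\|\le Lu$. Hence
$$\|g_k\|\le\tfrac43(\|G_k\|+Lu). \tag{3}$$

If $\|G_k\|\le Lu$, set $r_k=0$ and $n_k=-\alpha_k/u$. By (3), $\|r_k-g_k\|\le3Lu$.

Suppose instead that $\|G_k\|>Lu$. For every feasible $\alpha$, optimality and smoothness give
$$0\le\langle G_k,\alpha-\alpha_k\rangle+\tfrac L2\|\alpha-\alpha_k\|^2.$$
Thus $\alpha_k$ is a nearest point of the annulus to $\alpha_k-G_k/L$. Their distance exceeds $u$, so the latter point lies outside the outer ball. It follows that $\alpha_k=-uG_k/\|G_k\|$.

In this case set $r_k=g_k+G_k-\breve g_k$. Then $\|r_k-g_k\|\le Lu$, and (3) gives $\|r_k-G_k\|\le\frac83\tau\|G_k\|$. Consequently $r_k\ne0$, and $n_k=r_k/\|r_k\|$ satisfies
$$\|n_k+\alpha_k/u\|\le2\|r_k-G_k\|/\|G_k\|\le6\tau.$$

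Put $\beta'=\min\{1,\beta+6\tau\}$. Lemma B.1 and $\|\Delta\|\le u$ give $\langle\bar r,\Delta\rangle\le\beta'u\|\bar r\|$. Since $\|\bar r-g\|\le3Lu$,
$$\langle g,\Delta\rangle\le\beta'u\|g\|+6Lu^2\le\frac\eta2\|g\|^2+\frac{\beta'^2u^2}{2\eta}+6Lu^2.$$
By smoothness of $F$,
$$\begin{aligned}
F(\Phi(W))-F(W)&\le-\eta(1-\tfrac\tau2)\|g\|^2+(1-\tau)\langle g,\Delta\rangle+\tfrac L2u^2\\
&\le-\frac\eta2\|g\|^2+\frac{\beta'^2u^2}{2\eta}+\frac{13}2Lu^2.
\end{aligned}$$
Sum over the rounds and use $\beta'^2\le\beta^2+12\tau$. ∎

## Appendix C. Analysis for Theorem 4.2

It suffices to treat $L=1$ and $\eta=u=\tau$. The general case follows by replacing each loss $f$ with $LR^2f(\cdot/R)$, which multiplies lengths by $R$ and gradients by $u/\eta$.

We use $m$ working coordinates $x$ and two auxiliary coordinates $y$. By turning its fixed-length distortion toward the auxiliary plane, a client controls how far it moves in $x$. We arrange for the auxiliary components to cancel at the server.

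Set $h=\tau/3$ and $\kappa=1/64$. Fix a sufficiently small absolute constant $\delta>0$, and let
$$U=\{(x,y)\in\mathbb R^m\times\mathbb R^2:\|x\|\le\delta,\ \|y\|\le\delta\tau\}.$$
Constants in $O(\cdot)$ are absolute. Throughout, $A$ is diagonal with entries in $[1/2,1]$, and $\|b\|\le\delta$.

### C.1 Convex Extension

**Lemma C.1.** Let $0<\gamma\le1/2$. Suppose a family of points $P_i$, values $a_i$, and vectors $g_i$ satisfies
$$a_j-a_i-\langle g_i,P_j-P_i\rangle\ge\gamma\big(\|P_j-P_i\|^2+\|g_j-g_i\|^2\big) \tag{4}$$
for all $i,j$. Then some $\gamma$-strongly convex, $(2/\gamma)$-smooth function has value $a_i$ and gradient $g_i$ at every $P_i$.

*Proof.* By (4), coinciding points carry identical data. Theorem 2.4 of [14] states that data on any subset of a Hilbert space extend to a convex $M$-smooth function if the left side of (4) is always at least $\|g_j-g_i\|^2/(2M)$.

Subtract the values and gradients of $\frac\gamma2\|\cdot\|^2$. The new left side is at least
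$$\tfrac\gamma2\|P_j-P_i\|^2+\gamma\|g_j-g_i\|^2\ge\tfrac\gamma2\|g_j-g_i-\gamma(P_j-P_i)\|^2.$$
Apply the cited theorem with $M=1/\gamma$ and add the quadratic back. ∎

### C.2 Steering One Client

**Lemma C.2.** Let $e\in\mathbb R^2$ be a unit vector and $q(x)=\frac12x^\top Ax+\langle b,x\rangle$. Let $w:\{\|x\|\le\delta\}\to\mathbb R^2$ be smooth, with $\|w-e\|\le3\delta$ and first two derivatives bounded by $\Lambda$. For $0<\varepsilon\le\delta$, put $\theta=\varepsilon\tau$ and
$$\begin{aligned}
Q(x,y)&=q(x)+2\langle e,y\rangle+\tfrac12\|y\|^2,\\
G(x,y)&=\big(\nabla q(x)+(1-\theta)(I-\theta A)^{-1}Dw(x)^\top y,\ \ w(x)+\kappa y/\tau\big),\\
n&=G/\|G\|.
\end{aligned}$$
If $\tau\le\tau_0(\Lambda)$, there is a strongly convex, $M$-smooth function $\psi$, with $M$ depending only on $(\tau,\Lambda)$, such that the client with loss $\varepsilon\psi$ releases
$$z(\omega)=\omega-\theta\nabla Q(\omega)-\tau n(\omega)\qquad(\omega\in U).$$
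Its optimal distortion is unique, has norm $\tau$, and has negative utility loss.

*Proof.* Let $J=I-\theta\nabla^2Q$, a constant symmetric matrix, and define
$$s(x,y)=q(x)-\frac\theta2\|\nabla q(x)\|^2+(1-\theta)\Big(\langle w(x),y\rangle+\frac{\kappa}{2\tau}\|y\|^2\Big)-\frac{3\tau}2.$$
Then $\nabla s=JG$. For small $\tau$, we have on $U$
$$G=(0,e)+O(\delta),\qquad\nabla Q=(0,2e)+O(\delta),\qquad Q-s=\tau\big(\tfrac32+O(\delta)\big). \tag{5}$$

For each $\omega\in U$, prescribe value $Q(\omega)$ and gradient $\nabla Q(\omega)$ at $\omega$. Prescribe value $s(\omega)$ and gradient $G(\omega)$ at $z(\omega)$. We verify (4), calling its left side the *gap*. Primes denote evaluation at $\omega'=(x',y')$, and
$$B_f(\omega',\omega)=f(\omega')-f(\omega)-\langle\nabla f(\omega),\omega'-\omega\rangle.$$

*Two points of $U$.* The gap is $B_Q(\omega',\omega)\ge\frac14\|\omega'-\omega\|^2$, and $\nabla Q$ is 1-Lipschitz.

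*Two released points.* Since $z'-z=J(\omega'-\omega)-\tau(n'-n)$, the gap equals
$$B_s(\omega',\omega)-\tfrac\tau2\|G\|\,\|n'-n\|^2. \tag{6}$$
On $U$, the Hessian form of $s$ at a vector $(\xi,\zeta)$ is at least
$$(1-\theta)\Big[(\tfrac12-\Lambda\delta\tau)\|\xi\|^2-2\Lambda\|\xi\|\|\zeta\|+\frac\kappa\tau\|\zeta\|^2\Big]\ge\frac{\|\xi\|^2}4+\frac{\kappa\|\zeta\|^2}{2\tau}$$
for small $\tau$. Here we used $2\Lambda\|\xi\|\|\zeta\|\le\|\xi\|^2/8+8\Lambda^2\|\zeta\|^2$. As $U$ is convex,
$$B_s(\omega',\omega)\ge\frac18\|x'-x\|^2+\frac{\kappa}{4\tau}\|y'-y\|^2. \tag{7}$$

For small $\tau$ and some $C=C(\Lambda)$, differentiating $G$ gives
$$\|G'-G\|\le C\|x'-x\|+\frac{2\kappa}\tau\|y'-y\|.$$
Also $\|G\|\|G'\|\|n'-n\|^2\le\|G'-G\|^2$ and $\|G'\|\ge1/2$. The term subtracted in (6) is therefore at most
$$\tau\|G'-G\|^2\le2C^2\tau\|x'-x\|^2+\frac{8\kappa^2}{\tau}\|y'-y\|^2.$$
Since $8\kappa^2=\kappa/8$, the gap is at least $\frac1{16}\|\omega'-\omega\|^2$ for small $\tau$. Both $z$ and $G$ are Lipschitz with constants depending only on $(\tau,\Lambda)$.

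*One point of each kind.* We have $\omega'-z=J(\omega'-\omega)+\theta\nabla Q'+\tau n$. By (5) and (7), the gap from $z$ to $\omega'$ is
$$(Q'-s')+B_s(\omega',\omega)-\theta\langle G,\nabla Q'\rangle-\tau\|G\|\ge\tau\big(\tfrac12-O(\delta)\big).$$
The gap from $\omega'$ to $z$ is
$$-(Q-s)+B_Q(\omega,\omega')+\langle\nabla Q',\theta\nabla Q+\tau n\rangle\ge\tau\big(\tfrac12-O(\delta)\big).$$
Both are at least $\tau/4$, while all prescribed points and gradients are $O(1)$.

Thus (4) holds with $\gamma$ depending only on $(\tau,\Lambda)$, and Lemma C.1 supplies $\psi$.

The gradient step for $\varepsilon\psi$ sends $\omega$ to $\breve\omega=\omega-\theta\nabla Q(\omega)$. At $z=\breve\omega-\tau n$, the gradient is a positive multiple of $n$. Hence $z$ is the unique minimizer of $\psi$ on the whole ball of radius $\tau$ about $\breve\omega$. It lies on the outer sphere, which proves the remaining assertions. ∎

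### C.3 Three Clients as a Control System

**Lemma C.3.** Let $v$ be a smooth real function on $\{\|x\|\le\delta\}$, with $|v|\le\delta$ and first two derivatives bounded by $\Lambda$. Define
$$S(x)=x-h\big((I+2A)x+2v(x)b\big).$$
For $\tau\le\tau_1(\Lambda)$ and all sufficiently small $\varepsilon>0$, there are three equally weighted, strongly convex, 1-smooth losses whose average has condition number at most 5, with the following properties.

Use coordinates $W=(x,y_0+y)$, where $y_0=-(1+2\varepsilon)(1,1)$. On $U$, the optimal distortions are unique, have norm $\tau$, and have negative utility loss. Moreover, $\|\nabla F\|\ge1/8$ there, and the next iterate $(x^+,y^+)$ satisfies
$$\|x^+-S(x)\|\le\|y\|,\qquad\|y^+\|\le\tfrac{255}{256}\|y\|. \tag{8}$$

*Proof.* The first client has loss
$$f_0(W)=\tfrac18\|W\|^2+\tfrac38\big(\|W\|-\tfrac43\big)_+^2,$$
which is $\frac14$-strongly convex and 1-smooth. On $U$ we have $\|W\|=\sqrt2+O(\delta)>4/3$, so $\nabla f_0(W)=W-W/\|W\|$. Its optimal distortion is $-\tau W/\|W\|$, and its release is exactly $(1-\tau)W$.

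Index the other clients by $\pm$. Set $e_+=(1,0)$, $e_-=(0,1)$, and
$$q_\pm(x)=\tfrac12x^\top Ax\pm\langle b,x\rangle,\qquad \mu_\pm=1-\varepsilon\pm v,\qquad t_\pm=\mu_\pm^2\|\nabla q_\pm\|^2.$$
Define the following functions of $x$:
$$a=\frac{t_--t_+}2,\qquad a'=\sqrt{1-t_+-t_--a^2},\qquad
\nu_\pm=\frac{1\pm a}2(1,1)\pm\frac{a'}2(1,-1).$$
Direct calculation gives
$$\nu_++\nu_-=(1,1),\qquad\|\nu_\pm\|^2=1-t_\pm,\qquad\nu_\pm=e_\pm+O(\delta^2). \tag{9}$$

Thus $w_\pm=\nu_\pm/\mu_\pm$ is within $3\delta$ of $e_\pm$. Its first two derivatives are bounded in terms of $\Lambda$, uniformly in $\varepsilon\le\delta$. Apply Lemma C.2 to $(q_\pm,w_\pm,e_\pm)$ and set $f_\pm=\varepsilon\psi_\pm$.

Because $M$ does not depend on $\varepsilon$, we may require $\varepsilon M\le1/8$. Then $F$ is $\frac1{12}$-strongly convex and $\frac5{12}$-smooth. On $U$,
$$\|\nabla F\|=\frac{\sqrt2-1}{3}+O(\delta)\ge\frac18.$$

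At $y=0$, equation (9) gives $n_\pm=(\mu_\pm\nabla q_\pm,\nu_\pm)$. The three displacements in $x$ sum to
$$-\tau\big[x+(1+v)(Ax+b)+(1-v)(Ax-b)\big]=3(S(x)-x).$$
Those in $y$ sum to
$$-\tau\big[y_0+2\varepsilon(e_++e_-)+\nu_++\nu_-\big]=0.$$
Hence $\Phi(x,0)=(S(x),0)$.

Finally, $\partial_yn=\|G\|^{-1}(I-nn^\top)\partial_yG$. For small $\tau$, equation (5) gives, throughout $U$,
$$\tau\,\partial_yn_\pm=\begin{pmatrix}0\\ \kappa(I-e_\pm e_\pm^\top)\end{pmatrix}+O(\delta).$$
Since $e_+e_+^\top+e_-e_-^\top=I$ and we may assume $\tau\le\delta$,
$$\partial_y\Phi=\begin{pmatrix}0\\(1-\kappa/3)I\end{pmatrix}+O(\delta).$$
For small $\delta$, the error is at most $\kappa/12$. Integrating from $(x,0)$ to $(x,y)$ proves (8). ∎

### C.4 Embedding the Flow

**Lemma C.4.** Let $m=2d+1$. There are $A,b$ and positive constants $r\le\delta/2$, $c_1$, $\Lambda$, $h_0$, depending only on $(\mathcal M,X)$, such that the following holds for $0<h\le h_0$.

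There are a function $v$ as in Lemma C.3 and a smooth embedding $x_h:\mathcal M\to\{\|x\|\le\delta/2\}$. The image $Z$ has diameter at least $c_1$, and
$$\|x_h(\varphi_h\xi)-x_h(\xi)\|\ge3c_1h\qquad(\xi\in\mathcal M). \tag{10}$$
If $\operatorname{dist}(x,Z)\le r$ and $x_h(\xi)$ is the nearest point of $Z$, then
$$S(x)=x_h(\varphi_h\xi)+\big(I-h(I+2A)\big)\big(x-x_h(\xi)\big). \tag{11}$$

*Proof.* We first find a smooth function $H$ for which $(H,XH,\dots,X^{m-1}H)$ is an embedding, following the argument of [15, 16].

Embed $\mathcal M$ in a Euclidean space, and let $\mathcal P$ be the polynomials of degree at most $2m+1$ on that space. By Hermite interpolation, their derivatives through order $m$ can be prescribed at any two distinct points. Since $X$ has no zeros, it equals $\partial_1$ in suitable local coordinates. Each of the following is therefore a list of $m$ independent linear functionals on $\mathcal P$, indexed by $0\le j<m$:

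- $H\mapsto X^jH(\xi)-X^jH(\xi')$, for $\xi\ne\xi'$;
- $H\mapsto\partial_\zeta\partial_1^jH(\xi)$, for a unit tangent vector $\zeta$ at $\xi$.

The triples $(H,\xi,\xi')$ annihilating the first list form a manifold of dimension $\dim\mathcal P+2d-m$. The triples $(H,\xi,\zeta)$ annihilating the second form one of dimension $\dim\mathcal P+2d-1-m$. Both project to null sets in $\mathcal P$. Any remaining $H$ gives an injective immersion, hence an embedding.

Choose $A$ with distinct diagonal entries, and put
$$\lambda_i=1+2A_{ii},\qquad b=\frac\delta{\sqrt m}(1,\dots,1),\qquad P(t)=\prod_i(t+\lambda_i),\qquad P_i(t)=\frac{P(t)}{t+\lambda_i}.$$
Define
$$\mathcal D_hg=\frac{g\circ\varphi_h-g}{h}=\int_0^1(Xg)\circ\varphi_{th}\,dt,$$
so that $\mathcal D_0=X$, and set
$$x_h=\big(P_i(\mathcal D_h)H\big)_{i=1}^m,\qquad v_h=-\frac{\sqrt m}{2\delta}P(\mathcal D_h)H.$$
These are jointly smooth in $(h,\xi)$, including at $h=0$. Since $(t+\lambda_i)P_i(t)=P(t)$,
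$$x_h\circ\varphi_h=x_h-h\big((I+2A)x_h+2v_hb\big). \tag{12}$$

The $P_i$ form a basis of the polynomials of degree below $m$, so $x_0$ is an embedding. Scale $H$ so that $\|x_h\|\le\delta/2$ and $|v_h|\le\delta$ for $|h|\le1$. For small $h$, the map $x_h$ remains an embedding, with diameter bounded below. Also $\mathcal D_hx_h\to Xx_0$ uniformly, and $Xx_0$ never vanishes. This proves (10).

By the tubular neighborhood theorem and compactness, there is $r\in(0,\delta/2]$ such that, for all small $h$, the nearest-point map $\pi_h$ into $\mathcal M$ is smooth on the $3r$-neighborhood of $Z$. Its first two derivatives are uniformly bounded on the $2r$-neighborhood.

Fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,r^2]$ and to 0 on $[4r^2,\infty)$. Set
$$v(x)=\chi\big(\operatorname{dist}(x,Z)^2\big)\,v_h(\pi_h(x)),$$
extended by zero. This function has the required uniform bounds. Within distance $r$ of $Z$ it equals $v_h\circ\pi_h$, so (12) gives (11). ∎

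### C.5 Analysis for Theorem 4.2

*Proof.* Take the data from Lemma C.4. Since $\Lambda$ is independent of $h$, Lemma C.3 applies for all sufficiently small $\tau$. Define $E(\xi)=(x_h(\xi),y_0)$. In the shifted coordinates $(x,y)$, put
$$\sigma=\min\{r/400,\ c_1/1400\},\qquad
\mathcal T=\{\operatorname{dist}(x,Z)\le400\sigma,\ \|y\|\le256\sigma\tau\}\subset U.$$
Part (a) follows from Lemmas C.3 and C.4, using (8) and (11) at $y=0$.

The eigenvalues of $I+2A$ lie in $[2,3]$. Thus, on $\mathcal T$, an exact round satisfies
$$\operatorname{dist}(x^+,Z)\le(1-2h)\operatorname{dist}(x,Z)+\|y\|,\qquad\|y^+\|\le\tfrac{255}{256}\|y\|. \tag{13}$$

For (c), distortion errors of norm at most $\sigma\tau$ add at most $\sigma\tau$ to each right side. Since $800/3>257$, the set $\mathcal T$ is preserved. Equations (8), (10), and (11) show that the perturbed round moves $x$ by at least
$$c_1\tau-(400+256+1)\sigma\tau\ge c_1\tau/2.$$
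The gradient bound comes from Lemma C.3.

For (b), let $\ell=\operatorname{dist}(x,Z)+512\|y\|$. If $2h\le1/512$, then (13) gives $\ell^+\le(1-2h)\ell$. Finally,
$$\operatorname{dist}(W,E(\mathcal M))\le\ell\le513\operatorname{dist}(W,E(\mathcal M)).$$
Choose $c$ small enough for these requirements and undo the normalization. ∎

## Appendix D. Analysis for Theorem 4.3

*Proof of (a).* Use the normalization of Appendix C, with $m=d$ and $A=I$. Let $\chi$ be a compactly supported smooth cutoff equal to 1 on the unit ball. Define
$$v_i(x)=-\frac d{2\delta}\,\chi(x/s_0)\big(3x_i+s_0V_i(x/s_0)\big),\qquad 1\le i\le d.$$
For small $s_0\le\delta$, all $|v_i|\le\delta$.

Apply Lemma C.3 once for each $i$, with $b$ equal to $\delta$ times the $i$th coordinate vector and with a common $\varepsilon$. The round map of all $3d$ clients is the average of these $d$ round maps. For $y=0$ and $\|x\|\le s_0$, it keeps $y=0$ and sends $x$ to
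$$x-h\Big(3x+\frac{2\delta}d\big(v_1(x),\dots,v_d(x)\big)\Big)=x+hs_0V(x/s_0).$$
Rescaling proves the claim. ∎

*Proof of (b).* An optimal distortion of norm greater than $l$ is a local minimizer on the ball of radius $u$. By strong convexity, it is the unique global minimizer there. Hence
$$f_k(z_k(W))=\min_{\|\alpha\|\le u}f_k(\breve W_k+\alpha)$$
is continuous on the disc.

Since $K\le d-1$, the Borsuk–Ulam theorem on the boundary sphere gives $W\ne W'$ at which all $K$ of these values agree. Call the common values $a_k$.

The closed convex set $\{f_k\le a_k\}$ meets the ball about $\breve W_k$ only at $z_k(W)$. Therefore $z_k(W)$ is the projection of $\breve W_k$ onto this set, and the same holds at $W'$. Convex projections are nonexpansive, as is $I-\eta\nabla f_k$. Thus $\|z_k(W)-z_k(W')\|\le\|W-W'\|$ for every $k$, and averaging completes the proof. ∎
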